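\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kc}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}

\title[$k$-wise vs. total independence]{How large can the uniform distance between $k$-wise and total independence be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Delta(d,k)$ be the largest uniform distance between the product copula $\Pi_d$ and a $d$-dimensional copula with uniform $k$-dimensional marginals. It is known that $\Delta(d,d-1)=2^{-d}$. We determine $\Delta(d,k)$ up to a factor $1+o(1)$ when $k\to\infty$ and $d/k$ stays bounded away from $1$, with no upper restriction on $d$. The leading constant is explicit and involves an arithmetic infinite product. We also determine $\Delta(d,k)$ up to an absolute constant factor for all $1\le k<d$, and identify the limit of $2^d\Delta(d,k)$ for fixed $d-k$.
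\end{abstract}

\maketitle

\section{Introduction}

In the recent note \cite{KST}, Kokol Bukov\v{s}ek, Stopar and Trutschnig proved that a $d$-dimensional copula with uniform $(d-1)$-marginals has uniform distance at most $2^{-d}$ from $\Pi_d$, and that this value occurs. The question goes back to Nelsen and \'Ubeda-Flores \cite{NU}, who worked with uniform bivariate marginals. Here we allow marginals of any order. For $1\le k<d$ let $\kc_d^{\Pi_k}$ consist of the $d$-dimensional copulas all of whose $k$-dimensional marginals equal $\Pi_k$, and put
$$
\Delta(d,k):=\max\big\{d_\infty(A,\Pi_d):\,A\in\kc_d^{\Pi_k}\big\}.
$$
(For the metric $D_1$, also treated in \cite{KST}, the largest possible value is already reached for $k=d-1$.)

Even, Goldreich, Luby, Nisan and Veli\v{c}kovi\'c \cite{EGLNV} showed that $\Delta(d,k)$ decays exponentially in $k$, uniformly in $d$. The largest possible value of $A(u,\dots,u)$ was bounded in \cite{BGP,PYY}, and computed for certain ranges of $u$ in \cite{BEKK}. To find $\Delta(d,k)$ one has to control the difference $A-\Pi_d$, with both signs and also off the diagonal.

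Set $\gamma:=(\sqrt5-1)/2$ and
$$
\Gamma(d,k):=\min_{\gamma\le a\le1}\Big(\frac{a^2}{a^2+2a-1}\Big)^{d}\,(a^2+2a)^{d-k-1},
$$
and let $a_{d,k}$ be the unique minimizer. Note that $\Gamma(d,d-1)=2^{-d}$. For $0<\omega<\pi$ and $\gamma\le a<1$ define
$$
\eta(\omega):=\prod_{\substack{l\ge2\\ \cos l\omega>\cos\omega}}\Big(1-\frac1{l^2}\Big),\qquad
K(a):=\frac1{\sqrt a}\exp\Big(\frac1\pi\int_0^\pi\frac{(1-a^2)\log\eta(\omega)}{1+2a\cos\omega+a^2}\,d\omega\Big).
$$
Our main result (Theorem \ref{thm:sharp}) is that, for every $\varepsilon>0$,
$$
\Delta(d,k)=(1+o(1))\,K(a_{d,k})\,\Gamma(d,k)\qquad\text{as }k\to\infty,\text{ uniformly in }d\ge(1+\varepsilon)k .
$$
In particular, $\gamma^{-k}\sup_d\Delta(d,k)$ converges to $\gamma K(\gamma)\approx0.46$. Two further results cover dimensions close to $k$. With an absolute constant $\delta_0>0$ we have (Theorem \ref{thm:order})
$$
\delta_0\,\Gamma(d,k)\le\Delta(d,k)\le12\,\Gamma(d,k)\qquad\text{for all }1\le k<d,
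$$
and for fixed $d-k$ we identify $\lim 2^d\Delta(d,k)$ (Theorem \ref{thm:codim}). For instance, $2^d\Delta(d,d-2)\to2.298\ldots$

Section 2 introduces the parameters and the tools. Section 3 contains the results and their proofs, with borrowed ideas credited where they are used.

\section{Notation and Preliminaries}

We write $\mathbf X\sim A$ if the random vector $\mathbf X$ has distribution function $A$. The set $\kc_d^{\Pi_k}$ is compact for the uniform metric $d_\infty$, so the maximum defining $\Delta(d,k)$ exists. Appending an independent coordinate shows that $\Delta(d,k)$ is nondecreasing in $d$. Hence $\Delta(d,k)\ge\Delta(k+1,k)=2^{-k-1}$ by \cite{KST}.

The open unit disc is $\DD$, its boundary is $\TT$, and $\langle h\rangle$ is the mean of $h$ over $\TT$. We write $P_\rho(\phi)=(1-\rho^2)/|1-\rho e^{\ii\phi}|^2$ for the Poisson kernel, $[w^m]h$ for a Taylor coefficient at $0$, and $\hat\sigma(l)=\int e^{\ii ly}d\sigma(y)$ for a measure $\sigma$ on $\mathbb R/2\pi\mathbb Z$. The letters $C,\delta$ denote positive constants which may change from line to line. Put
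$$
\Lambda(\omega):=\{l\ge2:\cos l\omega>\cos\omega\},\qquad
\mathcal G_a(h):=\exp\Big(\frac1\pi\int_0^\pi P_a(\pi-\omega)\log h(\omega)\,d\omega\Big),
$$
so that $aK(a)=\sqrt a\,\mathcal G_a(\eta)$. Since $\prod_{l\ge2}(1-l^{-2})=\frac12$, we have $\frac12\le\eta\le1$, and $K$ is continuous. If $\omega/\pi$ is irrational, then $\cos l\omega\ne\cos\omega$ for all $l\ge2$, so $\eta$ is continuous at $\omega$.

To $a\in[\gamma,1]$ we attach the numbers
\begin{gather*}
r=\frac1{a(a+2)},\qquad q=\frac a{a^2+2a-1},\qquad p=1-q,\qquad t=\frac pq,\\
\psi=\frac{qa}r,\qquad c=\frac{(1-ar)^2}r,\qquad \kappa=p\,\frac{a+3}{a+1}=1+\frac1{a+1}-\frac1{a^2+2a-1}.
\end{gather*}
As $a$ runs from $\gamma$ to $1$, $r$ decreases from $\gamma$ to $\frac13$, $p$ increases from $0$ to $\frac12$, $\psi$ increases from $1$ to $\frac32$, and $\kappa$ increases strictly from $0$ to $1$. Moreover $qa\ge\frac12$ and $\kappa/3\le p\le\kappa$. Using $1-r^2=(a+1)^2(a^2+2a-1)r^2$ and $a-r=(a+1)(a^2+a-1)r$, one checks that
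\begin{equation}\label{eq:id}
\begin{gathered}
c=\psi(1-r^2),\qquad q(1+a^2)+pc=\psi(1+r^2),\qquad a=\frac{r+t}{1+tr},\\
1-\kappa=\frac{r(1-a^2)}{a(1-r^2)},\qquad \frac{d\log\psi}{da}=-\kappa\,\frac{d\log r}{da}.
\end{gathered}
\end{equation}
By the last identity, for integers $1\le n\le N$ the quantity $r^n\psi^N=(qa)^Nr^{n-N}$ is minimal exactly when $\kappa=n/N$, and it then equals $\Gamma(N,n-1)$. \emph{Whenever $(N,n)$ is given, $a$ is chosen so that $\kappa=n/N$.} Along a sequence with $a\to a_*$ we suppress the index and mark limits by a star.

An \emph{$(N,n)$-pair} $(F,g)$ consists of
$$
g(z)=\prod_{i=1}^N(1-p_i+p_iz),\qquad p_1,\dots,p_N\in[0,1],
$$
and a real polynomial $F$ of degree at most $N$, divisible by $(1-z)^n$, such that $F+g$ has nonnegative coefficients. The pair is \emph{oriented} if $(-1)^nF(0)<0$. We write $\bar p=\frac1N\sum p_i$. The inequality of arithmetic and geometric means gives
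$$
g(s)\le W(s):=(1-\bar p+\bar ps)^N\qquad(s\ge0).
$$

We use two standard facts on oscillatory integrals, see \cite[Chapter VIII]{St}. Van der Corput's lemma says that $|\int_Ie^{\ii\Psi}|\le8\lambda^{-1/2}$ if $\Psi''\ge\lambda>0$ on the interval $I$. For the stationary phase formula, let $\chi$ be smooth with $\chi''<0$ on $(0,\pi)$, and let $h$ be smooth with compact support in $(0,\pi)$. Define $\theta_y\in(0,\pi)$ by $\chi'(\theta_y)=y$ and put $S(y)=y\theta_y-\chi(\theta_y)$, so that $S'(y)=\theta_y$. Then, as $M\to\infty$,
\begin{equation}\label{eq:sp}
\sqrt M\int_0^\pi h(\theta)e^{\ii M(y\theta-\chi(\theta))}d\theta
=\sqrt{\frac{2\pi}{|\chi''(\theta_y)|}}\,h(\theta_y)\,e^{\ii(MS(y)+\pi/4)}+o(1),
\end{equation}
where the main term is $0$ if $\theta_y$ does not exist. This is uniform in $y\in\mathbb R$, also when $h$ (with fixed support) and $\chi$ vary and converge in $C^\infty$ to functions of the same kind.

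\section{Main results}

We begin by translating the problem into one about pairs. The first lemma is a sign-change argument of a kind familiar from moment problems.

\begin{lemma}\label{lem:sign}
Let $(F,g)$ be an $(N,n)$-pair with $F(0)\ne0$. There is an $(N,n)$-pair $(\tilde F,g)$ such that $\tilde F(0)=F(0)$, each coefficient of $\tilde F$ lies between $0$ and the corresponding coefficient of $F$, and $\tilde F(s)$ has the sign of $F(0)(1-s)^n$ for $s\ge0$.
\end{lemma}

\begin{proof}
The multiples $\sum\nu_xz^x$ of $(1-z)^n$ with the first two properties form a nonempty compact set, and each forms a pair with $g$. Let $\tilde F$ minimize $\sum|\nu_x|$ on this set. Suppose that $\nu_{x_0},\dots,\nu_{x_n}$ alternate strictly in sign for some $1\le x_0<\dots<x_n$. The polynomial $\sum_iz^{x_i}/\prod_{j\ne i}(x_i-x_j)$ is divisible by $(1-z)^n$ and has alternating coefficients. Adding a suitable small multiple of it decreases $\sum|\nu_x|$, a contradiction. So the coefficients of $\tilde F$ have at most $n$ sign changes. By Descartes' rule, $1$ is the only positive zero of $\tilde F$, and its multiplicity is $n$.
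\end{proof}

For odd $k$ and equal coordinates, the passage between dimensions $d$ and $d-1$ in the next lemma is due to \cite{BGP}; see also \cite[eq.~(1.1)]{PYY}.

\begin{lemma}\label{lem:pairs}
Let $1\le k<d$ and $0<u<1$.
\begin{enumerate}
\item[(i)] There is a $(d,k+1)$-pair with $|F(0)|=\Delta(d,k)$. If it is not oriented, there is an oriented $(d-1,k)$-pair with $(1-\bar p)|F(0)|\ge\Delta(d,k)$.
\item[(ii)] Every $(d,k+1)$-pair with all $p_i=1-u$ satisfies $|F(0)|\le\Delta(d,k)$.
\item[(iii)] Every oriented $(d-1,k)$-pair with all $p_i=1-u$ satisfies $u|F(0)|\le\Delta(d,k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $A\in\kc_d^{\Pi_k}$ and $\mathbf u$ such that $D=A(\mathbf u)-\Pi_d(\mathbf u)$ has modulus $\Delta(d,k)$. We may assume $u_d=\min_iu_i$, and this number is positive. For $\mathbf X\sim A$ put $Y_i=\mathbf 1\{X_i>u_i\}$, $p_i=1-u_i$ and $F(z)=\mathbb E\,z^{Y_1+\dots+Y_d}-g(z)$. Expanding $\prod_i(1+(z-1)Y_i)$ shows that $(1-z)^{k+1}$ divides $F$, and $F(0)=D$. Conditionally on $Y_d=0$, any $k-1$ of the other $Y_i$ keep their joint law. The same construction therefore gives a $(d-1,k)$-pair with $F(0)=D/u_d$ and $u_d\le1-\bar p$. Exactly one of the two pairs is oriented.

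(ii) Let $\mathbf Y\in\{0,1\}^d$ be exchangeable, with $\sum Y_i$ having generating function $F+g$. The first $k$ factorial moments of $\sum Y_i$ are binomial, so any $k$ of the $Y_i$ are independent with mean $1-u$. Given $\mathbf Y$, choose the $X_i$ independently, uniformly on $[0,u]$ if $Y_i=0$ and on $(u,1]$ otherwise. Then $\mathbf X\sim A\in\kc_d^{\Pi_k}$ and $A(u,\dots,u)-u^d=F(0)$.

(iii) By Lemma \ref{lem:sign} we may assume that $F=\sum\nu_xz^x$ is nonpositive on $[1,\infty)$. Put
$$
\tilde F(z)=\sum_{x<d}\frac{ud}{d-x}\,\nu_x\,(z^x-z^d).
$$
Since $\tilde F(1)=0$ and $(z^{-d}\tilde F)'=-ud\,z^{-d-1}F$, this polynomial is divisible by $(1-z)^{k+1}$. For $x<d$ its $x$-th coefficient is at least $-\binom dx(1-u)^xu^{d-x}$. Its $d$-th coefficient is $-ud\int_1^\infty s^{-d-1}F(s)\,ds\ge0$. Now apply (ii).
\end{proof}

The coefficients of $F$ are only bounded from below. The following lemma gives a two-sided bound at an arbitrarily small cost.

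\begin{lemma}\label{lem:norm}
Let $(F,g)$ be an oriented $(N,n)$-pair and $L\ge2$. Without increasing $\bar p$, and losing at most a factor $1-1/L$ in $|F(0)|$, one can replace it by an oriented $(N,n)$-pair with
\begin{equation}\label{eq:maj}
|F(z)|\le(L+1)\,W(|z|)\qquad(z\in\mathbb C).
\end{equation}
\end{lemma}

\begin{proof}
Write $G=F+g$. If $F(0)>0$, we first arrange that $G\le Lg$ on $[0,1]$. If this fails, let $s_0<1$ be the supremum of the points of $[0,1]$ where it fails, and substitute $s_0+(1-s_0)z$ for $z$ in $F$ and $g$. This gives a pair with parameters $(1-s_0)p_i$ which satisfies the inequality. The new value at $0$ is $F(s_0)=(1-1/L)G(s_0)\ge(1-1/L)F(0)$.

Now take $\tilde F$ from Lemma \ref{lem:sign} and let $s=|z|$. As $\tilde F+g$ has nonnegative coefficients, $|\tilde F(z)|\le\tilde F(s)+2g(s)$. By orientation, $\tilde F(s)\le0$ if $s\ge1$ or if $F(0)<0$. In the remaining case, comparing the coefficients of $\tilde F$ and $F$ gives $|\tilde F(z)|\le G(s)+g(s)\le(L+1)g(s)$.
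\end{proof}

Complex analysis has often been used to study polynomials with restricted coefficients and a multiple zero at $1$, see for example \cite{BEK}. We need the optimal contour. For $0<\alpha\le1$ and $0<\rho<1$ let
$$
Z_{\alpha,\rho}(\zeta)=\frac{(1-\alpha\rho)^2\,\zeta}{\rho\,(1-\alpha\zeta)^2},\qquad Z(\zeta):=Z_{a,r}(\zeta)=\frac{c\,\zeta}{(1-a\zeta)^2}.
$$
The polynomial $(1-\alpha\zeta)^{2N}F(Z_{\alpha,\rho}(\zeta))$ has an $n$-fold zero at $\rho$. Under \eqref{eq:maj}, Jensen's formula thus gives
\begin{equation}\label{eq:jensen}
\log|F(0)|\le\log(L+1)+n\log\rho+\big\langle\log W(|Z_{\alpha,\rho}|)\big\rangle .
\end{equation}
By \eqref{eq:id} and $\psi r=qa$,
\begin{equation}\label{eq:circle}
q+p|Z(\zeta)|=\psi\,\frac{|1-r\zeta|^2}{|1-a\zeta|^2}\qquad(\zeta\in\TT).
\end{equation}
Hence $\langle|Z|/(q+p|Z|)\rangle=c/(\psi(1-r^2))=1$, and consequently $\langle1/(q+p|Z|)\rangle=1$. So the strictly concave function $x\mapsto\langle\log(1-x+x|Z|)\rangle$ is stationary at $x=p$, and
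\begin{equation}\label{eq:max}
\big\langle\log(1-x+x|Z|)\big\rangle\le\log\psi\quad(0\le x\le1),\qquad\text{with equality only for }x=p.
\end{equation}

Next we prepare the lower bounds. Let $1\le n<N$ and put $m=N-n$ and $M=(m-\frac12)t$. Then $0<t<1$, and $t\ge n/(3N)$ gives $M\ge\min\{m,n\}/12$. Let $V_m$ be the space of sequences $f(j)=t^jP(j)$, $j\ge0$, where $P$ is a real polynomial of degree at most $m$. If $f\in V_m$ and $(-1)^jf(j)\ge-1$ for all $j$, then
\begin{equation}\label{eq:ftoF}
F(z)=\sum_{j=0}^N\binom Njq^jp^{N-j}(-1)^jf(j)\,z^{N-j},\qquad g(z)=(q+pz)^N
\end{equation}
is an $(N,n)$-pair with $F(0)=(-q)^Nf(N)$. Indeed, $q^jp^{N-j}t^j=p^N$, and $N$-th differences annihilate polynomials of degree less than $N$.

Let $b(w)=(w+t)/(1+tw)$, so that $b(r)=a$. For a real polynomial $H$ define
$$
f_H(j):=\sqrt{2\pi M}\;[w^m]\,\frac{(1-w^2)H(w)}{1+tw}\,b(w)^j .
$$
Writing $b^j=t^j\exp(j\log(b/t))$ near $w=0$ shows that $f_H\in V_m$. The use of the factor $1-w^2$ to flatten the coefficients of powers of a Blaschke factor is due to Szehr and Zarouf \cite{SZ}.

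\begin{lemma}\label{lem:fH}
For $H=1$ the sequence $f_H$ is bounded by an absolute constant. For every fixed $H$, as $M\to\infty$ and uniformly in $a$,
\begin{equation}\label{eq:laplace}
f_H(N)=\Big(H(r)\sqrt{a(1-r^2)}+o(1)\Big)\,a^Nr^{-m}.
\end{equation}
\end{lemma}

\begin{proof}
Write $w=e^{\ii\phi}$ and $b(w)=e^{\ii\theta}$ with $\phi,\theta\in[0,\pi]$, and let $\varrho=|1+tw|$ and $h=\varrho\sin\phi$. Then $1+tw=\varrho\,e^{\ii(\phi-\theta)/2}$ and $d\phi/d\theta=\varrho^2/(1-t^2)$. Cauchy's formula becomes
\begin{equation}\label{eq:osc}
f_H(j)=\frac{2\sqrt{2\pi M}}{\pi(1-t^2)}\operatorname{Im}\int_0^\pi H(w)\,h\,e^{\ii\Psi_j}\,d\theta,
\qquad\Psi_j=(j+\tfrac12)\theta-(m-\tfrac12)\phi .
\end{equation}
Since $\varrho=|w+t|\ge\sin\phi$, we have
$$
\frac{d^2\Psi_j}{d\theta^2}=\frac{2M\varrho^2\sin\phi}{(1-t^2)^2}\ge\frac{2Mh^{3/2}}{(1-t^2)^2}.
$$
The function $h^2=(1+t^2+2t\cos\phi)(1-\cos^2\phi)$ is log-concave in $\cos\phi$, so the sets $\{h>\lambda\}$ are intervals. Apply van der Corput's lemma on them and integrate over $\lambda$. For every interval $I\subseteq[0,\pi]$ this yields
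\begin{equation}\label{eq:vdc}
\Big|\int_Ih\,e^{\ii\Psi_j}d\theta\Big|\le C(1-t^2)M^{-1/2}\,\sup_Ih^{1/4},
\end{equation}
which proves the first assertion.

For the second, integrate over $w=re^{\ii\phi}$ and put $e^{Q(\phi)}=(b(w)/a)^Ne^{-\ii m\phi}$. The function
$$
\frac{Nwb'(w)}{b(w)}=\frac{N(1-t^2)}{1+t^2+t(w+1/w)}
$$
equals $m$ at $w=r$, by $b'(r)=(1-a^2)/(1-r^2)$ and \eqref{eq:id}. Hence $m\le N(1-t^2)\le Cm$ and
$$
Q(0)=Q'(0)=0,\qquad Q''(0)=-\frac{mt(1-r^2)}{a(1+tr)^2},\qquad|Q'''(\phi)|\le Cmt\quad(|\phi|\le\tfrac\pi2).
$$
From $1-|b(w)|^2=(1-t^2)(1-r^2)/|1+tw|^2$ we get $|b(w)|^2\le a^2-\delta t(1-t^2)\phi^2$, so $|e^{Q(\phi)}|\le e^{-\delta mt\phi^2}$ on $[-\pi,\pi]$. All constants are absolute. The substitution $\phi=x/\sqrt{mt}$ and dominated convergence give \eqref{eq:laplace}.
\end{proof}

This already determines the order of magnitude of $\Delta(d,k)$.

\begin{theorem}\label{thm:order}
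There is an absolute constant $\delta_0>0$ such that
$\delta_0\Gamma(d,k)\le\Delta(d,k)\le12\,\Gamma(d,k)$ for all $1\le k<d$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:norm} with $L=2$, \eqref{eq:jensen} and \eqref{eq:max}, every oriented $(N,n)$-pair has $|F(0)|\le6\,\Gamma(N,n-1)$. With $a=a_{d,k}$, the definition of $\Gamma$ gives
\begin{equation}\label{eq:step}
\Gamma(d-1,k-1)\le\Gamma(d,k)/(qa)\le2\,\Gamma(d,k).
\end{equation}
The upper bound now follows from Lemma \ref{lem:pairs}(i).

For the lower bound take $(N,n)=(d,k+1)$. If $\min\{m,n\}$ exceeds a suitable absolute constant, insert $f_1/\sup|f_1|$ in \eqref{eq:ftoF} and use Lemmas \ref{lem:fH} and \ref{lem:pairs}(ii). Otherwise use $\Delta(d,k)\ge2^{-n}$, and note that the choices $a=\gamma$ and $a=1$ give
$\Gamma(d,k)\le\min\{\gamma^n,3^m2^{-d}\}\le2^{-n}(3/2)^{\min\{m,n\}}$.
\end{proof}

We now turn to the leading constant. The function $\eta$ enters through the following extremal problem. Polynomials with the zero pattern of $R_1$ below occur in Ivanov's work on the periodic Tur\'an problem \cite{Iv}. Pairing a set of frequencies with its complement is the idea behind a duality theorem of R\'ev\'esz, see \cite{KR}.

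\begin{lemma}\label{lem:eta}
Let $\omega\in(0,\pi)$ with $\omega/\pi$ irrational. Every probability measure $\sigma$ on $\mathbb R/2\pi\mathbb Z$ with $\hat\sigma=0$ on $\Lambda(\omega)$ satisfies $|\hat\sigma(1)|\le\eta(\omega)$. Some even measure of this kind has $\hat\sigma(1)=\eta(\omega)$.
\end{lemma}

\begin{proof}
Take primes $Q\to\infty$ and integers $0<h<Q/2$ with $\omega_Q=2\pi h/Q\to\omega$. Let $\zeta=e^{2\pi\ii/Q}$, let $\rho$ be the $Q$-th root of unity with $\rho^h=\zeta$, and put
$$
R_1(z)=\prod_{0<|j|<h}(1-\rho^jz),\qquad R_2(z)=\prod_{h<j<Q-h}(1-\rho^jz).
$$
For $1\le l<Q/2$, the points $\zeta^{\pm l}=\rho^{\pm lh}$ are zeros of $R_1$ exactly if $\cos l\omega_Q>\cos\omega_Q$, and zeros of $R_2$ exactly if $\cos l\omega_Q<\cos\omega_Q$.

We claim that both polynomials have nonnegative coefficients. The product $R(z)=\prod_{\alpha<j<\beta}(1-\rho^jz)=\sum c_lz^l$ satisfies $(1-\rho^{\alpha+1}z)R(\rho z)=(1-\rho^\beta z)R(z)$. Hence
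$$
c_l=\frac{\rho^\beta-\rho^{\alpha+l}}{1-\rho^l}\,c_{l-1}\qquad(0<l<\beta-\alpha).
$$
Write $\rho^l=\zeta^v$ with $1\le v\le Q-1$. For $(\alpha,\beta)=(h,Q-h)$ the quotient is $\sin(\pi(v+2)/Q)/\sin(\pi v/Q)$. It is nonnegative, since $v=Q-1$ would mean $l=Q-h$. For $(\alpha,\beta)=(0,h)$ the quotient is $e^{\pi\ii/Q}\sin(\pi(v-1)/Q)/\sin(\pi v/Q)$, so $c_l=|c_l|e^{\pi\ii l/Q}$. The coefficients of $R_1=(\sum c_lz^l)(\sum\bar c_lz^l)$ are thus sums of terms $|c_lc_{l'}|\cos(\pi(l-l')/Q)$ with $|l-l'|<Q/2$. This proves the claim.

So there are probability measures with Fourier coefficients $R_i(\zeta^l)/R_i(1)$, $i=1,2$. Pairing conjugate zeros gives
$$
\frac{|R_i(\zeta)|}{R_i(1)}=\prod_{2\le l<Q/2,\ R_i(\zeta^l)=0}\Big(1-\frac{\sin^2(\pi/Q)}{\sin^2(\pi l/Q)}\Big).
$$
Pass to weak subsequential limits $\sigma_1,\sigma_2$. Then $\hat\sigma_1$ vanishes on $\Lambda(\omega)$, and $\hat\sigma_2$ vanishes at all other $l\ge2$. Since $\sin(\pi/Q)/\sin(\pi l/Q)\le\pi/(2l)$, dominated convergence gives $|\hat\sigma_1(1)|=\eta(\omega)$ and $|\hat\sigma_2(1)|=1/(2\eta(\omega))$. Rotating and symmetrizing $\sigma_1$ proves the second assertion. For $\sigma$ as in the first, the density of $\sigma*\sigma_2$ is a nonnegative trigonometric polynomial of degree at most one. Therefore $|\hat\sigma(1)\hat\sigma_2(1)|\le\frac12$.
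\end{proof}

The next lemma will show that $F$ is negligible inside the contour $Z(\TT)$. Let $B(\zeta)=(\zeta-r)/(1-r\zeta)$.

\begin{lemma}\label{lem:v}
There is an absolute constant $\delta>0$ such that, for $\gamma<a<1$ and $\zeta\in\DD$,
$$
v(\zeta):=\kappa\log|B(\zeta)|+\log\frac{\psi|1-r\zeta|^2}{q|1-a\zeta|^2+pc|\zeta|}\le-\delta\kappa(1-a)^2(1-|\zeta|)^2 .
$$
\end{lemma}

\begin{proof}
By \eqref{eq:circle}, $v(-1)=0$. Differentiating and using \eqref{eq:id} gives
$$
\frac d{d\rho}\,v(-\rho)=\frac{p(1-r^2)(1-a)(1-\rho)(1-a\rho)}{(r+\rho)(1+r\rho)\big((1+a\rho)^2+tc\rho\big)}\qquad(0\le\rho\le1).
$$
This proves the bound at $\zeta=-\rho$. On the circle $|\zeta|=\rho$ put $X=|1-r\zeta|^{-2}$, which takes its least value $X_0$ at $-\rho$. Because $\psi r=qa$,
$$
e^{v(\zeta)}=(1-\alpha_1X)^{\kappa/2}/(1-\alpha_2X),
$$
where $\alpha_1=(1-r^2)(1-\rho^2)$ and $\alpha_2$ are constant on this circle. The function $X\mapsto(1-\alpha_1X)^{\kappa/2}-e^{v(-\rho)}(1-\alpha_2X)$ is concave, nonnegative at $0$, and zero at $X_0$. It is therefore nonpositive for $X\ge X_0$, which means $v(\zeta)\le v(-\rho)$.
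\end{proof}

\begin{proposition}\label{prop:upper}
Consider a sequence of oriented $(N,n)$-pairs with $n\to\infty$, $a\to a_*<1$ and $\liminf|F(0)|/(r^n\psi^N)>0$. Then
$$
\liminf\bar p\ge p_*\qquad\text{and}\qquad\limsup\frac{|F(0)|}{r^n\psi^N}\le a_*K(a_*).
$$
\end{proposition}

\begin{proof}
Since $L$ in Lemma \ref{lem:norm} is arbitrary, we may assume \eqref{eq:maj} with a fixed $L$.

\emph{Step 1: $\bar p/p\to1$.} If $a_*>\gamma$, then $p_*>0$. By \eqref{eq:jensen}, every limit point of $\bar p$ gives equality in \eqref{eq:max} for $a_*$, and so equals $p_*$.

If $a_*=\gamma$, use \eqref{eq:jensen} with $\alpha=\rho$. From $\log W(s)\le N\bar p(s-1)$, $\langle|Z_{\rho,\rho}|\rangle=1/\rho-\rho$ and $\psi\ge1$ we obtain
$$
\log\rho+\frac{N\bar p}n\Big(\frac1\rho-\rho-1\Big)\ge\log\gamma-o(1)\qquad(0<\rho<1).
$$
Taking $\rho>\gamma$ shows that $N\bar p/n$ is bounded. For a limit point $\lambda$, the function $\log\rho+\lambda(1/\rho-\rho-1)$ is minimal at $\rho=\gamma$, which forces $\lambda=1/\sqrt5$. Also $Np/n=(a+1)/(a+3)\to1/\sqrt5$. This proves Step 1, and with it the first assertion.

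\emph{Step 2: normalization.} Let $\mathcal O$ be the zero-free analytic function on $\overline\DD$ with $\mathcal O(0)>0$ and $|\mathcal O|=W(|Z|)$ on $\TT$, and put $J=(F\circ Z)/(B^n\mathcal O)$. This function is analytic. By \eqref{eq:maj}, the maximum principle and \eqref{eq:max},
\begin{equation}\label{eq:J}
|J|\le L+1\text{ on }\overline\DD,\qquad|F(0)|\le r^n\psi^N|J(0)|.
\end{equation}
We have $N|\bar p-p|=o(n)$, and $a$ stays away from $1$. So $\log W(|Z|)-N\log(q+p|Z|)$ is $o(n)$ uniformly on $\overline\DD$, and also in every $C^j(\TT)$. By \eqref{eq:circle},
\begin{equation}\label{eq:O}
\log\mathcal O(\zeta)=N\log\frac{\psi(1-r\zeta)^2}{(1-a\zeta)^2}+o(n)\qquad\text{in every }C^j(\overline\DD).
\end{equation}
Thus $|F(Z)|\le e^{Nv+o(n)}W(|Z|)$ on $\DD$. Lemma \ref{lem:v} and Hurwitz's theorem give
\begin{equation}\label{eq:Fsmall}
F(z)/W(|z|)\to0\qquad\text{locally uniformly in }Z_*(\DD).
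\end{equation}

For $0<\phi<\pi$ write $Z(e^{\ii\phi})=s(\phi)e^{\ii\omega(\phi)}$. Here $s=c/|1-ae^{\ii\phi}|^2$ decreases strictly, and $\omega$ increases from $0$ to $\pi$ with $\omega'=P_a$. The arc $\{se^{\ii y}:|y|<\omega\}$ misses $Z(\TT)$ and contains the point $s\in Z((0,1))$. Hence it lies in $Z(\DD)$.

Put $\mu(s)=sW'(s)/W(s)$ and $\Theta(\phi)=\arg(B^n\mathcal O)(e^{\ii\phi})$. By \eqref{eq:O}, $\Theta'=NP_a-(N-n)P_r+o(n)$. By \eqref{eq:circle} and \eqref{eq:id}, $q/(q+ps)=(1-\kappa)P_r/P_a$. Therefore
\begin{equation}\label{eq:Theta}
\Theta'(\phi)=\mu(s(\phi))\,\omega'(\phi)+o(n)\qquad\text{in every }C^j .
\end{equation}

\emph{Step 3: a local limit.} Fix $\phi_0\in(0,\pi)$ such that $s=s(\phi_0)$ and $\omega=\omega(\phi_0)$ have limits $s_*\ne1$ and $\omega_*\notin\pi\mathbb Q$. This excludes only countably many $\phi_0$.

Let $T=\sum(p_i-\bar p)^2$. Taylor expansion in the $p_i$ around $\bar p$ shows that, on a real neighbourhood of $s_*$, $\log(W/g)\ge\delta T$ and $|(\log(W/g))'|\le CT$. So $g/W$ is uniformly Lipschitz there. We also have
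$$
|1-p_i+p_iz|^2=(1-p_i+p_i|z|)^2-2p_i(1-p_i)(|z|-\operatorname{Re}z)
$$
and $T+\sum p_i(1-p_i)=N\bar p(1-\bar p)\to\infty$. Hence $g(z)/W(|z|)\to0$ uniformly near each point $z\ne s_*$ of modulus $s_*$.

Let $\mu=\mu(s)$ and $\varsigma^2=s\mu'(s)$, so that $\delta n\le\varsigma^2\le Cn$. Taylor's formula gives
\begin{equation}\label{eq:gauss}
W(se^{\tau/\varsigma})\,e^{-\tau\mu/\varsigma}/W(s)\to e^{\tau^2/2}\qquad\text{locally uniformly in }\tau\in\mathbb R.
\end{equation}
For $l\ge0$ and $\tau\in\mathbb C$ put $F_l(\tau)=F(se^{\ii l\omega+\tau/\varsigma})e^{-\tau\mu/\varsigma}/W(s)$, and define $g_l$ in the same way. Locally uniformly, $g_l\to0$ for $l\ge1$, and $F_l\to0$ for $l\in\Lambda(\omega_*)\cup\{0\}$ by \eqref{eq:Fsmall}. If $F+g=\sum G_xz^x$, then
$$
F_l(\tau)+g_l(\tau)=\int e^{\tau\xi+\ii ly}\,d\Sigma(\xi,y),
$$
where the positive measure $\Sigma$ on $\mathbb R\times\mathbb R/2\pi\mathbb Z$ has mass $G_xs^x/W(s)$ at $((x-\mu)/\varsigma,\,x\omega)$.

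Every subsequence has a further subsequence on which $g(s)/W(s)\to\vartheta\in[0,1]$. By the Lipschitz property, $F_0(\tau)+g_0(\tau)\to\vartheta e^{\tau^2/2}$ for real $\tau$. So the measures $\Sigma$ are tight, with uniformly integrable exponentials, and we may assume that they converge weakly, their transforms converging locally uniformly. The first marginal of the limit is $\vartheta$ times the standard normal law. By uniqueness of Laplace transforms, almost every conditional law of $y$ given $\xi$ has vanishing Fourier coefficients on $\Lambda(\omega_*)$. Lemma \ref{lem:eta} now yields a measurable function $u$ with
\begin{equation}\label{eq:F1}
F_1(\tau)\to\frac1{\sqrt{2\pi}}\int_{\mathbb R}u(\xi)\,e^{\tau\xi-\xi^2/2}\,d\xi,\qquad|u|\le\eta(\omega_*).
\end{equation}

\emph{Step 4: averaging along the circle.} Let $\zeta=e^{\ii\phi_0}$, and let $\alpha+\ii\beta=\ii(1+a_*\zeta)/(1-a_*\zeta)$ be the derivative of $\log Z_*(e^{\ii\phi})$ at $\phi_0$. Then $\alpha\ne0$ and
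\begin{equation}\label{eq:chirp}
|1+\ii\beta/\alpha|^{-1}=a_*|1-\zeta^2|\,/\,|1-a_*^2\zeta^2|.
\end{equation}
For bounded $h$ and $\phi=\phi_0+h/\varsigma$ we have $Z(e^{\ii\phi})=se^{\ii\omega+\tau/\varsigma}$ with $\tau\to(\alpha+\ii\beta)h$. By \eqref{eq:gauss},
$$
J(e^{\ii\phi})=F_1(\tau)\,e^{-\alpha^2h^2/2+o(1)}\,e^{\ii\Omega(\phi)},\qquad\Omega(\phi)=\mu\cdot\big(\omega(\phi)-\omega(\phi_0)\big)-\Theta(\phi).
$$
By \eqref{eq:Theta}, $\Omega''(\phi_0)=-\varsigma^2\alpha\beta+o(n)$ and $\Omega'''=O(n)$. Thus $\Omega=\lambda_0+\lambda_1h-\alpha\beta h^2/2+o(1)$ with real, possibly unbounded, $\lambda_0$ and $\lambda_1$. Inserting \eqref{eq:F1} and substituting $\xi=\alpha h-x$, we get, locally uniformly in $h$,
$$
J(e^{\ii\phi})=e^{\ii(\lambda_0+\lambda_1h)}\int_{\mathbb R}\tilde u(\alpha h-x)\,\mathsf k(x)\,dx+o(1),
$$
where $\tilde u(\xi)=u(\xi)e^{\ii\beta\xi^2/(2\alpha)}$ and $\mathsf k(x)=(2\pi)^{-1/2}e^{-(1+\ii\beta/\alpha)x^2/2}$.

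Average the main term over $|h|\le Y$ and shift $h$ by $x/\alpha$. Up to an error $O(1/Y)$, uniform in $\lambda_0$ and $\lambda_1$, the result is the product of $\int\mathsf k(x)e^{\ii\lambda_1x/\alpha}dx$ and an average of numbers of modulus at most $\eta(\omega_*)$. This Gaussian integral has modulus at most $|1+\ii\beta/\alpha|^{-1/2}$. Now put
$$
J_Y(z)=\frac1{2Y}\int_{-Y}^YJ\big(ze^{\ii h/\sqrt n}\big)\,dh .
$$
Since $\varsigma$ is of order $\sqrt n$ and the subsequence was arbitrary, \eqref{eq:chirp} gives
$$
\limsup|J_Y(\zeta)|\le\eta(\omega_*)\Big(\frac{a_*|1-\zeta^2|}{|1-a_*^2\zeta^2|}\Big)^{1/2}+\frac{C(\phi_0)}Y .
$$
The same bound holds at $\bar\zeta$. The function $J_Y$ is analytic and bounded by $L+1$, and $J_Y(0)=J(0)$. Hence $\log|J(0)|\le\langle\log|J_Y|\rangle$. Apply the reverse Fatou lemma, first along the sequence and then for $Y\to\infty$. Since $d\phi=P_{a_*}(\pi-\omega_*)\,d\omega_*$ and $\langle\log|1-\zeta^2|\rangle=\langle\log|1-a_*^2\zeta^2|\rangle=0$, we obtain $\limsup|J(0)|\le\sqrt{a_*}\,\mathcal G_{a_*}(\eta)$. In view of \eqref{eq:J} this completes the proof.
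\end{proof}

To match this bound we choose $H$ as in Szeg\H{o}'s classical extremal problem, and then add to $f_H$ the higher harmonics supplied by Lemma \ref{lem:eta}.

\begin{proposition}\label{prop:lower}
Consider a sequence $(N,n)$ with $n\to\infty$ and $a\to a_*<1$, and let $\varepsilon>0$. Eventually there are oriented $(N,n)$-pairs with $g=(q+pz)^N$ and
$|F(0)|\ge(a_*K(a_*)-\varepsilon)\,r^n\psi^N$.
\end{proposition}

\begin{proof}
Here $t\to t_*\in[0,1)$ and $M\to\infty$.

\emph{Step 1: profiles.} We construct finitely many smooth real functions $\beta_1>0,\beta_2,\beta_3,\dots$ on $[0,\pi]$ such that
\begin{equation}\label{eq:profile}
1+2\sum_{l\ge1}\beta_l(\omega)\cos l\Phi\ge0\qquad\text{for all }\omega,\Phi,
\end{equation}
each $\beta_l$ with $l\ge2$ has compact support in $\{\omega\in(0,\pi):\cos l\omega<\cos\omega\}$, and $\mathcal G_{a_*}(\beta_1)>\mathcal G_{a_*}(\eta)-\varepsilon$.

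Let $0<\varepsilon'<\frac14$ and $\omega_0\notin\pi\mathbb Q$. A Fej\'er mean of the even measure in Lemma \ref{lem:eta} is a nonnegative cosine polynomial of the form \eqref{eq:profile} with $\beta_1>\eta(\omega_0)-\varepsilon'$, whose frequencies $l\ge2$ satisfy $\cos l\omega_0<\cos\omega_0$. Both properties persist in a neighbourhood of $\omega_0$. Finitely many such neighbourhoods cover a compact set of measure greater than $\pi-\varepsilon'$. Combine their polynomials by a smooth partition of unity for this set, and give the remaining weight to $1+\cos\Phi$. Then $\beta_1>\eta-\varepsilon'$ on the compact set and $\beta_1\ge\frac14$ everywhere. It remains to take $\varepsilon'$ small.

\emph{Step 2: choice of $H$.} For $w\in\TT$ write $b(w)=e^{\pm\ii\theta}$ with $\theta\in[0,\pi]$, and put $\omega=\pi-\theta$. There is a fixed real polynomial $H$, zero-free on $\overline\DD$, such that eventually
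\begin{equation}\label{eq:H}
R:=|H(w)|\,|1-w^2|^{1/2}<\beta_1(\omega)\text{ on }\TT,\qquad|H(r_*)|\sqrt{1-r_*^2}>\mathcal G_{a_*}(\eta)-\varepsilon .
\end{equation}
Indeed, for $t=t_*$ approximate $\log\beta_1(\omega)-\frac12\log\max\{|1-w^2|,\varepsilon''\}$ uniformly and strictly from below by the real part of a real polynomial $h$. Let $H$ be a long Taylor polynomial of $e^h$. Since $b(r)=a$, the Poisson integral of $\log\beta_1(\omega)$ at $r_*$ is $\log\mathcal G_{a_*}(\beta_1)$, while that of $\log|1-w^2|$ is $\log(1-r_*^2)$. This gives \eqref{eq:H} for small $\varepsilon''$. For each term of the sequence we choose the sign of $H$ so that $(-1)^mH(r)<0$.

\emph{Step 3: the first harmonic.} In \eqref{eq:osc} we have $\phi=\theta+t\chi(\theta)$, where $\chi(\theta)=2\sum_{l\ge1}t^{l-1}\sin(l\theta)/l$ converges in $C^\infty$, also if $t_*=0$. Moreover $\chi''=-2\varrho^2\sin\phi/(1-t^2)^2$ and
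$$
\Psi_j=M(y_j\theta-\chi(\theta)),\qquad y_j=(j-m+1)/M .
$$
Use a smooth cutoff to split off $\varepsilon'$-neighbourhoods of $0$ and $\pi$. By \eqref{eq:vdc} and integration by parts they contribute $O(\varepsilon'^{1/4})$ to $f_H(j)$. Apply \eqref{eq:sp} to the rest, and let $\varepsilon'\to0$. Uniformly in $j\ge0$ we get
\begin{equation}\label{eq:first}
(-1)^jf_H(j)=2R\cos\Phi_j+o(1),\qquad\Phi_j=\pi j-MS(y_j)-\arg H(w)+\tfrac\pi4 .
\end{equation}
Here $w=e^{\ii\phi}$, $R$ and $\omega$ are evaluated at $\theta=\theta_{y_j}$, and terms containing $R$ are $0$ if this point does not exist. Define
$$
e(j)=2(-1)^j\,\frac R{\beta_1(\omega)}\sum_{l\ge2}\beta_l(\omega)\cos l\Phi_j .
$$
This sequence is bounded and has $O(M)$ nonzero terms. (The point $\theta_{y_j}$ can exist only for $j\ge0$, because $d\phi/d\theta>0$.) By \eqref{eq:profile}, \eqref{eq:H} and \eqref{eq:first},
\begin{equation}\label{eq:pos}
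(-1)^j\big(f_H(j)+e(j)\big)\ge-1-o(1)\qquad\text{uniformly in }j\ge0.
\end{equation}

\emph{Step 4: the higher harmonics almost lie in $V_m$.} The map $U\mapsto\sqrt{1-t^2}\,U(b(w))/(1+tw)$ is unitary on $L^2(\TT)$ and on the Hardy space. Hence the sequences
$$
E_\nu(j)=\sqrt{1-t^2}\;[w^\nu]\,\frac{b(w)^j}{1+tw}\qquad(\nu\ge0)
$$
form an orthonormal basis of $\ell^2(\mathbb N_0)$, and $E_\nu\in V_\nu$. Put $m'=m-\lfloor\sqrt M\rfloor$. We claim that
\begin{equation}\label{eq:tail}
\sum_{\nu>m'}|(e,E_\nu)|^2\to0 .
\end{equation}

By a fixed partition of unity in $\omega$ and complex conjugation, it suffices to prove this for
$$
u(j)=\mathsf a(y_j)\exp\big(\ii\pi(l+1)j-\ii lMS(y_j)\big),
$$
where each derivative of $\mathsf a$ is uniformly bounded, and on the support of $\mathsf a$ the angle $\omega$ stays as close as we wish to some $\omega_0\in\operatorname{supp}\beta_l$. Put $U(\theta)=\sum_ju(j)e^{\ii j\theta}$. The phase of this sum has $j$-derivative $\theta+\pi+l\omega$. By Poisson summation and integration by parts, $U\to0$ uniformly outside a short arc around $\theta_0=-\pi-l\omega_0$. By unitarity we may therefore multiply $U$ by a smooth cutoff supported in a slightly larger arc $I$. Then $(u,E_\nu)$ is replaced by a sum of $O(M)$ terms
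$$
u(j)\int_I\mathsf b(\theta)\,e^{\ii(j\theta-\nu\phi(\theta))}\,d\theta,
$$
where $\mathsf b$ is supported in $I$ and each of its derivatives is uniformly bounded.

Now $\cos\theta_0=-\cos l\omega_0>\cos(\pi-\omega_0)$. As $\chi'$ is even, periodic and strictly decreasing on $[0,\pi]$, also in the limit, it follows that $\chi'(\theta)-y_j\ge\delta$ for $\theta\in I$ and $u(j)\ne0$, provided the partition is fine enough. So for $\nu>m'$ we eventually have
$$
\nu\phi'(\theta)-j=M\big(\chi'(\theta)-y_j\big)+(\nu-m)\phi'(\theta)+O(1)\ge\delta\,(M+\nu-m').
$$
The higher derivatives of the phase are $O(\nu t)=O(M+\nu-m')$. Three integrations by parts bound the whole sum by $C(M+\nu-m')^{-2}$, and \eqref{eq:tail} follows.

\emph{Step 5: conclusion.} Let $\tilde e=\sum_{\nu\le m'}(e,E_\nu)E_\nu\in V_m$. By \eqref{eq:tail}, $\tilde e-e\to0$ uniformly. Cauchy's estimate on $|w|=r$ gives $|E_\nu(N)|\le Ca^Nr^{-\nu}$. Since $\|e\|_2=O(\sqrt M)$,
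$$
\tilde e(N)=O\big(\sqrt M\,a^Nr^{-m'}\big)=o\big(a^Nr^{-m}\big).
$$
By \eqref{eq:pos} we may insert $f=(f_H+\tilde e)/(1+o(1))$ in \eqref{eq:ftoF}. By \eqref{eq:laplace}, the resulting pair has
$$
(-1)^nF(0)=\Big((-1)^mH(r)\sqrt{a(1-r^2)}+o(1)\Big)\,r^n\psi^N .
$$
The choice of sign and \eqref{eq:H} complete the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:sharp}
For every $\varepsilon>0$,
$$
\lim_{k\to\infty}\ \sup_{d\ge(1+\varepsilon)k}\ \Big|\frac{\Delta(d,k)}{K(a_{d,k})\,\Gamma(d,k)}-1\Big|=0 .
$$
\end{theorem}

\begin{proof}
By compactness it suffices to show that $\Delta(d,k)/\Gamma(d,k)\to K(a_*)$ along every sequence with $k\to\infty$ and $a_{d,k}\to a_*<1$. The parameters $a$ belonging to $(N,n)=(d,k+1)$ and to $(N,n)=(d-1,k)$ both tend to $a_*$.

Consider the oriented pairs from Lemma \ref{lem:pairs}(i). By Theorem \ref{thm:order} and \eqref{eq:step}, Proposition \ref{prop:upper} applies to them. For pairs of type $(d,k+1)$ it gives $\Delta(d,k)\le(a_*K(a_*)+o(1))\Gamma(d,k)$. For pairs of type $(d-1,k)$ it gives, together with \eqref{eq:step},
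$$
\Delta(d,k)\le\big(q_*a_*K(a_*)+o(1)\big)\Gamma(d-1,k-1)\le\big(K(a_*)+o(1)\big)\Gamma(d,k).
$$
This proves the upper bound.

For the lower bound, combine Proposition \ref{prop:lower} for $(N,n)=(d-1,k)$ with Lemma \ref{lem:pairs}(iii). Since $qa=r\psi$,
\[
\Delta(d,k)\ge\big(K(a_*)-o(1)\big)\,qa\,r^k\psi^{d-1}\ge\big(K(a_*)-o(1)\big)\Gamma(d,k).\qedhere
\]
\end{proof}

\begin{corollary}
We have $\displaystyle\lim_{k\to\infty}\gamma^{-k}\sup_{d>k}\Delta(d,k)=\gamma K(\gamma)$.
\end{corollary}

\begin{proof}
For fixed $k$ the supremum is the limit as $d\to\infty$. In this limit $a_{d,k}\to\gamma$, and $r^{k+1}\le\Gamma(d,k)\le\gamma^{k+1}$ shows that $\Gamma(d,k)\to\gamma^{k+1}$. Now use the uniformity in Theorem \ref{thm:sharp}.
\end{proof}

Finally we keep $d-k$ fixed. For $m\ge0$ let $C_m$ be the supremum of $P(1)$ over all real polynomials $P$ of degree at most $m$ for which there is $\theta\in\mathbb R$ with $|P(x)|\le e^{\theta x}$ on $[-1,1]$.

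\begin{theorem}\label{thm:codim}
For every fixed $m\ge0$ we have $\displaystyle\lim_{d\to\infty}2^d\Delta(d,d-1-m)=C_m$.
\end{theorem}

\begin{proof}
Given such $P$ and $\theta$, apply Lemma \ref{lem:pairs}(ii) with $u=e^{\theta/d}/(2\cosh(\theta/d))$ and
$$
F(z)=\big(2\cosh(\theta/d)\big)^{-d}\sum_{j=0}^d\binom djP(1-2j/d)(-z)^j .
$$
As $\cosh(\theta/d)^d\to1$, the lower limit is at least $C_m$.

Conversely, take the $(d,d-m)$-pair from Lemma \ref{lem:pairs}(i), and put $P(x)=(1+x)^dF\big(\frac{x-1}{x+1}\big)$. This is a polynomial of degree at most $m$ with $|P(1)|=2^d\Delta(d,d-1-m)\ge1$. Let $\|P\|$ be the sum of the moduli of its coefficients, and let $b_i=1-2p_i$, $\theta=\sum b_i$ and $T=\sum b_i^2$. For $|x|<1$ and $s=\frac{1-x}{1+x}$ we have $|(F+g)(-s)|\le(F+g)(s)$ and $(1+x)^dF(s)=x^dP(1/x)$. Therefore
\begin{equation}\label{eq:codim}
|P(x)|\le\prod_i(1+b_ix)+\prod_i|x+b_i|+|x|^{d-m}\|P\| .
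\end{equation}
Since $|x+b_i|\le1+b_ix$, both products are at most $e^{\theta x-Tx^2/4}$.

On the half of $[-\frac12,\frac12]$ where $\theta x\le0$ we get $|P|\le2+2^{m-d}\|P\|$, so $\|P\|$ stays bounded. Consider a subsequence along which $P\to P_*$; then $P_*\ne0$. Both $\theta$ and $T$ stay bounded, since otherwise $P_*$ would vanish on an interval. So we may assume $\theta\to\theta_*$. The second product in \eqref{eq:codim} is at most $(x^2+(2x\theta+T)/d)^{d/2}$, which tends to $0$. Hence $|P_*(x)|\le e^{\theta_*x}$ on $[-1,1]$, and $|P_*(1)|\le C_m$.
\end{proof}

\begin{example}
Clearly $C_0=1$, in agreement with \cite{KST}. Let $w=0.2784\ldots$ solve $we^{w+1}=1$. We show that
$$
\lim_{d\to\infty}2^d\Delta(d,d-2)=C_1=2e^{w/2}=2.298\ldots
$$
If $2\theta\le1+w$, then $P(1)\le e^\theta<2$. Otherwise write $e^\theta P(x)=\ell(y)$ with $y=\theta(x+1)$. The affine function $\ell$ satisfies $\ell(0)\ge-1$ and $\ell(1+w)\le1/w$. Hence $P(1)\le e^{-\theta}(2\theta/w-1)$, with equality for $\ell(y)=y/w-1$, which is tangent to $e^y$. This bound is largest at $\theta=1+w/2$.
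\end{example}

\begin{remark}
The upper bounds use only the events $\{X_i\le u_i\}$. They therefore hold for $|\mathbb P(\bigcap E_i)-\prod\mathbb P(E_i)|$ with arbitrary $k$-wise independent events $E_1,\dots,E_d$. The lower bounds in Theorems \ref{thm:sharp} and \ref{thm:codim} are realized on the diagonal, by exchangeable copulas with piecewise constant densities.

We have not determined the leading constant when $k$ is bounded, or when $d-k\to\infty$ with $d-k=o(d)$. In these ranges Theorem \ref{thm:order} gives $\Delta(d,k)$ only up to an absolute constant factor.
\end{remark}

\end{document}
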